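\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PSPACE}{\textup{\textsc{PSpace}}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\tin}{\mathrel{\dot\in}}
\newcommand{\GEN}{\boldsymbol{G}}
\newcommand{\Dist}{\mathcal{D}}
\newcommand{\Rules}{\mathcal{R}}
\newcommand{\Lgen}{\mathcal{L}_{\mathsf{gen}}}
\newcommand{\At}{\mathsf{At}}

\title{Non-Expansive Quantitative Coalgebraic Logic\\ without Tableaux}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-expansive quantitative coalgebraic logics combine $[0,1]$-valued
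modalities with minimum, fuzzy negation and rational shifts. Gebhart,
Schr\"oder and Wild have shown that satisfiability in such a logic is in
\PSPACE{} if the logic is \emph{polynomial-space bounded}. This means that its
one-step fragment has sound and complete co-rules that can be indexed and
computed in polynomial space and that introduce no new denominators. We give a
shorter proof under the same hypothesis. It rests on two facts: the connectives
commute with a rounding map, and for a model~$M$ of type~$F$, the one-step
models over~$M$ are the states of the model~$FM$. A single induction then
determines all satisfiable patterns of rounded truth values. The proof needs no
tableau calculus, no gluing of models and no nondeterminism. We include a
derivation of the main application, the \PSPACE{} bound for the non-expansive
logic of \emph{generally}.
\end{abstract}

\section{Introduction}

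In a quantitative modal logic, formulas take truth values in the unit interval,
and the cost of reasoning depends on how much arithmetic the connectives can do.
The \emph{non-expansive} base allows minimum, the negation $r\mapsto 1-r$, and
truncated subtraction of constants. It is the base used to characterize
behavioural distance on probabilistic systems~\cite{BW05}, and for fuzzy
relational models it is no more costly than the Boolean base~\cite{GSW25}.

Gebhart, Schr\"oder and Wild~\cite{GSW27} treat this base together with
arbitrary coalgebraic modalities. Their main theorem
\cite[Theorem~5.10]{GSW27} concerns satisfiability of finite sets of rational
bounds on formulas, strict or non-strict. It places this problem in \PSPACE{}
for every \emph{polynomial-space bounded} logic, a condition that refers only to
a single layer of modalities. Their proof, the only one known to us, develops a
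tableau method. A seven-rule calculus removes the connectives and is verified
rule by rule. A local reduction lemma glues models of the successor constraints
under a new root. The two are combined into a nondeterministic algorithm, which
is proved correct by one induction and space-efficient by another, and is
finally determinized by Savitch's theorem.

We prove the same theorem (Theorem~\ref{thm:main}) from two observations.
First, let~$D$ be a common denominator of the constants in the input, and round
each truth value strictly between two consecutive multiples of~$1/D$ to their
midpoint. This rounding commutes with all connectives. So the connectives can
just be evaluated on rounded values, and the calculus is not needed. Second,
applying the functor~$F$ to a model $(X,\xi)$ gives a model $(FX,F\xi)$, whose
states are all possible successor structures over~$X$. Any root that one might
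wish to add is already among these states, so gluing is not needed either.

It follows that the rounded values of formulas of depth at most~$k$ that occur
in~$F^kM$ are the same for all nonempty models~$M$, and that they obey an
explicit recursion in~$k$ (Lemma~\ref{lem:types}). This one statement gives both
soundness and completeness, and three nested loops evaluate the recursion in
polynomial space.

\paragraph{Related Work}
The co-rules, the criterion and its application to \emph{generally} are due
to Gebhart et al.~\cite{GSW27}, who also use the grid of multiples of~$1/D$ to
bound the size of tableau labels. Rounding to midpoints occurs in their
treatment of TBoxes in non-expansive fuzzy $\mathcal{ALC}$
\cite[Lemma~3.2]{GSW25}, where it is applied to a whole interpretation; an
earlier use of finitely many thresholds is Straccia's reduction of fuzzy to
classical description logic~\cite{Straccia04}. A general modality need not
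commute with rounding, so we keep the models real-valued and round only what
we record about their states. The models~$F^kM$ come from the terminal sequence
method of two-valued coalgebraic logic~\cite{Pattinson03,KP05}. Recursion on
modal depth with reuse of space goes back to Ladner~\cite{Ladner77}; a
two-valued coalgebraic version that assigns a truth value to every modal
subformula is given by Schr\"oder and Pattinson~\cite{SP08}. Our contribution is
to show that these ingredients together replace the tableau development.

\paragraph{Organization}
Section~\ref{sec:logic} recalls the logic. Sections~\ref{sec:onestep}
and~\ref{sec:types} contain the three lemmas of the proof, and
Section~\ref{sec:space} deduces the theorem; these sections use no outside
results. Section~\ref{sec:generally} treats the logic of \emph{generally}.

\section{Non-Expansive Coalgebraic Logics}\label{sec:logic}

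We work in the framework of~\cite{GSW27}.

\paragraph{Syntax}
Given a set~$\Lambda$ of modal operators, \emph{formulas} are generated by
\[
  \phi,\psi ::= 0 \mid \neg\phi \mid \phi\ominus c \mid \phi\land\psi
  \mid \heartsuit\phi
  \qquad (c\in[0,1]\cap\mathbb{Q},\ \heartsuit\in\Lambda).
\]
We call $0$, $\neg$, $(-)\ominus c$ and $\land$ the \emph{connectives}. The
\emph{depth} of a formula is its nesting depth of modal operators. As
in~\cite{GSW27}, operators are written as unary; for other arities see
Remark~\ref{rem:scope}.

\paragraph{Semantics}
A \emph{logic} consists of~$\Lambda$, a functor
$F\colon\mathsf{Set}\to\mathsf{Set}$, and for each $\heartsuit\in\Lambda$ a
\emph{predicate lifting}. This is a family of maps
$\sem{\heartsuit}_X\colon[0,1]^X\to[0,1]^{FX}$ that is \emph{natural}:
\[
  \sem{\heartsuit}_Y(f)\circ Fg=\sem{\heartsuit}_X(f\circ g)
  \qquad\text{for all } g\colon X\to Y,\ f\colon Y\to[0,1].
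\]
A \emph{model} $M=(X,\xi)$ is a set~$X$ of \emph{states} with a map
$\xi\colon X\to FX$. A formula~$\phi$ denotes a map
$\sem{\phi}_M\colon X\to[0,1]$. The connectives are evaluated pointwise, as
$0$, $1-r$, $r\ominus c=\max(0,r-c)$ and $\min(r,s)$, and
\[
  \sem{\heartsuit\phi}_M=\sem{\heartsuit}_X(\sem{\phi}_M)\circ\xi .
\]
Propositional atoms are modal operators that ignore their argument. We fix a
logic throughout.

\paragraph{Sequents}
By an \emph{interval} we mean a subinterval of $[0,1]$ that is either empty or
has rational endpoints; each end may be open or closed. A
\emph{sequent}~$\Gamma$ (a \emph{tableau sequent} in~\cite{GSW27}) is a finite
set of \emph{literals} $\phi\tin I$, where $\phi$ is a formula and $I$ an
interval. A state~$x$ of~$M$ \emph{satisfies}~$\Gamma$ if
$\sem{\phi}_M(x)\in I$ for all $(\phi\tin I)\in\Gamma$. The sequent is
\emph{satisfiable} if some state of some model satisfies it. Rationals are
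written as reduced fractions in binary, and $|\Gamma|$ is the length
of~$\Gamma$.

\section{The One-Step Logic and the Model $FM$}\label{sec:onestep}

The hypothesis of the theorem describes a single layer of modalities by means
of co-rules, which we now recall.

\begin{defn}\label{def:corules}
\begin{enumerate}
\item A \emph{premise} is a finite set
  $\Pi=\{\heartsuit_1v_1\tin I_1,\dots,\heartsuit_nv_n\tin I_n\}$, where
  the~$v_i$ are distinct variables and the~$I_i$ are nonempty intervals. A
  \emph{valuation}~$\tau$ on a nonempty set~$X$ assigns to each~$v_i$ a map
  $\tau(v_i)\colon X\to[0,1]$. An element $t\in FX$ \emph{satisfies}~$\Pi$
  under~$\tau$ if $\sem{\heartsuit_i}_X(\tau(v_i))(t)\in I_i$ for all~$i$.
\item A \emph{co-rule for}~$\Pi$ consists of~$\Pi$ and a finite, possibly empty,
  list of \emph{conclusions}. A conclusion~$\Delta$ assigns an interval
  $\Delta(v_i)$ to each~$v_i$. It is \emph{realized} under~$\tau$ if there is
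  $x\in X$ such that $\tau(v_i)(x)\in\Delta(v_i)$ for all~$i$.
\item A set~$\Rules$ of co-rules is \emph{sound and complete} if for every
  premise~$\Pi$ and every valuation~$\tau$ on a nonempty set~$X$,
  \begin{equation}\label{eq:onestep}
    \begin{gathered}
      \text{some $t\in FX$}\\[-2pt] \text{satisfies $\Pi$ under $\tau$}
    \end{gathered}
    \quad\iff\quad
    \begin{gathered}
      \text{some co-rule for $\Pi$ in $\Rules$ has all}\\[-2pt]
      \text{its conclusions realized under $\tau$.}
    \end{gathered}
  \end{equation}
\item The set~$\Rules$ satisfies the \emph{endpoint condition} if, in each of
  its co-rules, the endpoints in the conclusions lie in the additive group
  generated by~$1$ and the endpoints in the premise.
\end{enumerate}
\end{defn}

For a model $M=(X,\xi)$, let $FM$ be the model $(FX,F\xi)$. It is nonempty if
$M$ is, since $\xi$ maps~$X$ into~$FX$. The elements~$t$ in~\eqref{eq:onestep}
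are the states of~$FM$, and they give modal formulas the expected values:

\begin{lemma}\label{lem:FM}
For every model $M=(X,\xi)$, formula~$\phi$ and operator~$\heartsuit$,
\[
  \textup{(a)}\quad \sem{\phi}_{FM}\circ\xi=\sem{\phi}_M,
  \qquad\qquad
  \textup{(b)}\quad \sem{\heartsuit\phi}_{FM}=\sem{\heartsuit}_X(\sem{\phi}_M).
\]
\end{lemma}

\begin{proof}
If (a) holds for~$\phi$, then so does~(b), since by naturality
\[
  \sem{\heartsuit\phi}_{FM}
  =\sem{\heartsuit}_{FX}(\sem{\phi}_{FM})\circ F\xi
  =\sem{\heartsuit}_X(\sem{\phi}_{FM}\circ\xi)
  =\sem{\heartsuit}_X(\sem{\phi}_M).
\]
Composing with~$\xi$ gives (a) for $\heartsuit\phi$. The connectives
preserve~(a) because they act pointwise. Both claims follow by induction
on~$\phi$.
\end{proof}

\section{A Recursion on Rounded Types}\label{sec:types}

In this section, $\Rules$ is a sound and complete set of co-rules that satisfies
the endpoint condition, and $\Gamma$ is a fixed sequent. Let~$d$ be the largest
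depth of a formula in~$\Gamma$ (with $d=0$ if $\Gamma$ is empty), and let~$D$ be
the product of the denominators of all endpoints and shift constants
in~$\Gamma$. A \emph{grid interval} is an interval whose endpoints, if any, are
multiples of~$1/D$. Put
\[
  \rho(r)=\frac{\lfloor Dr\rfloor+\lceil Dr\rceil}{2D}\quad(r\in\mathbb{R}),
  \qquad
  H=\Bigl\{0,\tfrac1{2D},\tfrac2{2D},\dots,1\Bigr\}.
\]
Thus $\rho$ fixes the multiples of~$1/D$ and sends the open interval between two
consecutive multiples to its midpoint. It maps $[0,1]$ onto~$H$. For $h\in H$,
the fibre $\rho^{-1}(h)$ is a grid interval containing~$h$.

\begin{defn}
Let $S_k$ be the set of subformulas of~$\Gamma$ that have the form
$\heartsuit\phi$ and depth at most~$k$. A \emph{$k$-type} is a map
$a\colon S_k\to H$. By evaluating the connectives, we extend~$a$ to all
subformulas of~$\Gamma$ of depth at most~$k$. The \emph{$k$-type of a state}~$x$
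of~$M$ is given by $a(\psi)=\rho(\sem{\psi}_M(x))$ for $\psi\in S_k$.
\end{defn}

\begin{lemma}\label{lem:round}
Let $a$ be the $k$-type of a state~$x$ of~$M$. For every subformula~$\phi$
of~$\Gamma$ of depth at most~$k$ and every grid interval~$I$, we have
$\sem{\phi}_M(x)\in I$ iff $a(\phi)\in I$.
\end{lemma}

\begin{proof}
The map~$\rho$ is monotone and odd, and it commutes with translation by
multiples of~$1/D$. Hence
\begin{gather*}
  \rho(0)=0,\qquad \rho(1-r)=1-\rho(r),\\
  \rho(r\ominus c)=\rho(r)\ominus c,\qquad
  \rho(\min(r,s))=\min(\rho(r),\rho(s))
\end{gather*}
for all $r,s\in[0,1]$ and all shift constants~$c$ of~$\Gamma$. As $\phi$ is
built from members of~$S_k$ by connectives, $a(\phi)=\rho(\sem{\phi}_M(x))$. So
$a(\phi)$ and $\sem{\phi}_M(x)$ lie in the same fibre of~$\rho$, and $I$ is a
union of fibres.
\end{proof}

We now describe the types of states without reference to models.

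\begin{defn}\label{def:T}
Take a variable $v_\psi$ for each $\psi\in S_d$. For $k<d$, a $(k+1)$-type~$a$
determines the premise
\[
  \Pi_a=\bigl\{\,\heartsuit v_{\heartsuit\phi}\tin\rho^{-1}(a(\heartsuit\phi))
        \bigm| \heartsuit\phi\in S_{k+1}\,\bigr\}.
\]
A $k$-type~$b$ \emph{satisfies} a conclusion~$\Delta$ of a co-rule for~$\Pi_a$
if $b(\phi)\in\Delta(v_{\heartsuit\phi})$ for all $\heartsuit\phi\in S_{k+1}$.
Let $T_0$ consist of the unique $0$-type (note that $S_0=\emptyset$). For $k<d$,
define a set $T_{k+1}$ of $(k+1)$-types by
\begin{equation}\label{eq:T}
  a\in T_{k+1}
  \quad\iff\quad
  \begin{gathered}
    \text{some co-rule for $\Pi_a$ in $\Rules$ has each of}\\[-2pt]
    \text{its conclusions satisfied by some $b\in T_k$.}
  \end{gathered}
\end{equation}
\end{defn}

\begin{lemma}\label{lem:types}
For every nonempty model~$M$ and every $k\le d$, the set of $k$-types of states
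of $F^kM$ is~$T_k$.
\end{lemma}

\begin{proof}
We use induction on~$k$. The case $k=0$ holds because $M$ is nonempty. For the
step, let~$X$ be the (nonempty) state set of~$F^kM$, and put
$\tau(v_{\heartsuit\phi})=\sem{\phi}_{F^kM}$ for $\heartsuit\phi\in S_{k+1}$. For
every $(k+1)$-type~$a$,
\begin{align*}
  &\text{some state of $F^{k+1}M$ has $(k+1)$-type $a$}\\
  \iff{}&\text{some $t\in FX$ satisfies $\Pi_a$ under $\tau$}\\
  \iff{}&\text{some co-rule for $\Pi_a$ in $\Rules$ has all its conclusions
               realized under $\tau$}\\
  \iff{}&a\in T_{k+1}.
\end{align*}
The first equivalence is Lemma~\ref{lem:FM}(b), and the second
is~\eqref{eq:onestep}. For the third, note that the intervals of~$\Pi_a$ are
grid intervals, so by the endpoint condition the same holds for each
conclusion~$\Delta$. By Lemma~\ref{lem:round}, $\Delta$ is therefore realized
under~$\tau$ iff it is satisfied by the $k$-type of some $x\in X$. By induction,
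these $k$-types are exactly the members of~$T_k$.
\end{proof}

\begin{theorem}\label{thm:char}
Let $\Rules$ be sound and complete and satisfy the endpoint condition, and
suppose that a nonempty model exists. Then $\Gamma$ is satisfiable iff there is
$a\in T_d$ such that $a(\phi)\in I$ for all $(\phi\tin I)\in\Gamma$.
\end{theorem}

\begin{proof}
Let $M$ be any nonempty model. By Lemmas~\ref{lem:round} and~\ref{lem:types},
such an~$a$ exists iff some state of~$F^dM$ satisfies~$\Gamma$. This proves
`if'. For `only if', take~$M$ to be a model with a state satisfying~$\Gamma$. By
$d$~applications of Lemma~\ref{lem:FM}(a), $F^dM$ has such a state too.
\end{proof}

\section{The Polynomial Space Bound}\label{sec:space}

It remains to evaluate the recursion~\eqref{eq:T}. This is the only point at
which computability of the co-rules matters.

\begin{defn}\label{def:psb}
A logic is \emph{polynomial-space bounded} if there are a sound and complete
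set~$\Rules$ of co-rules satisfying the endpoint condition and a polynomial~$p$
such that the following holds. The co-rules in~$\Rules$ for a premise~$\Pi$, and
the conclusions of each of them, are indexed by numbers of at most $p(|\Pi|)$
bits. Given~$\Pi$ and such numbers $i,j$, one can decide in space $p(|\Pi|)$
whether co-rule~$i$ exists and whether it has a conclusion~$j$, and if so
compute that conclusion.
\end{defn}

\begin{remark}
Every logic that is polynomial-space bounded in the sense of
\cite[Definition~5.8]{GSW27} satisfies Definition~\ref{def:psb}. Our premises
are among the propositionally saturated one-step sequents considered there. The
directions $\Leftarrow$ and $\Rightarrow$ of~\eqref{eq:onestep} are one-step
soundness and one-step tableau completeness. Exponential branching bounds the
indices, the functions $\mathsf{concls}$ and $\mathsf{concl}$ provide the
required computations, and the endpoint condition is the same.
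\end{remark}

\begin{theorem}[{\cite[Theorem~5.10]{GSW27}}]\label{thm:main}
In every polynomial-space bounded logic, satisfiability of sequents is
in~\PSPACE.
\end{theorem}

\begin{proof}
If the logic has no nonempty model, reject every input. Otherwise, run through
all $d$-types and test the condition of Theorem~\ref{thm:char}. To decide
whether $a\in T_{k+1}$, evaluate~\eqref{eq:T} by three nested loops: over the
indices~$i$ of co-rules for~$\Pi_a$, over the indices~$j$ of their conclusions,
and over all $k$-types~$b$. The test $b\in T_k$ is a recursive call, and
successive calls reuse the same space.

Let $N=|\Gamma|$. Then $d\le N$, $|S_d|\le N$ and $D\le 2^N$. A type, a
premise~$\Pi_a$ or a conclusion for~$\Pi_a$ has at most~$N$ entries. Its
operators come from~$\Gamma$, and its values or endpoints lie in~$H$, as do all
values $b(\phi)$ computed from a type. So these objects, and hence the
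indices~$i$ and~$j$, have size polynomial in~$N$, uniformly in~$k$. By
Definition~\ref{def:psb}, each level of the recursion thus uses space polynomial
in~$N$, and there are at most $N+1$ levels.
\end{proof}

\begin{remark}\label{rem:scope}
For operators of any finite arity, take one variable per argument position in
Definition~\ref{def:T}, and give nullary operators depth~$1$. The proofs are
otherwise unchanged.
\end{remark}

\section{Case Study: The Logic of `Generally'}\label{sec:generally}

Since the hypothesis is unchanged, the applications in~\cite{GSW27} follow from
Theorem~\ref{thm:main} by the logic-specific arguments given there. To make the
main application self-contained, we check the hypothesis for the modality
\emph{generally} of Schr\"oder and Pattinson~\cite{SP11}. The argument is that
of \cite[Section~5]{GSW27} in condensed form.

Let $\At$ be a set of atoms, and let $\Dist X$ be the set of discrete
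probability distributions on~$X$, with $\Dist$ acting on maps by image measures.
The logic $\Lgen$ has the functor $FX=\Dist X\times[0,1]^{\At}$ and the
operators $\GEN$ and $q\in\At$, interpreted by
\[
  \sem{\GEN}_X(f)(\mu,g)=\sup_{\alpha\in[0,1]}\min\bigl(\alpha,\mu(f\ge\alpha)\bigr),
  \qquad
  \sem{q}_X(f)(\mu,g)=g(q).
\]
Here $\mu(f\ge\alpha)$ abbreviates $\mu(\{x\mid f(x)\ge\alpha\})$, and similarly
for~$>$.

\begin{lemma}\label{lem:G}
Let $\gamma=\sem{\GEN}_X(f)(\mu,g)$, $c\in[0,1]$ and
${\triangleright}\in\{>,\ge\}$. Then $\gamma\triangleright c$ iff
$\mu(f\triangleright c)\triangleright c$.
\end{lemma}

\begin{proof}
We have $\gamma>c$ iff $\mu(f\ge\alpha)>c$ for some $\alpha>c$. As
$\alpha\downarrow c$, the sets $\{f\ge\alpha\}$ increase to $\{f>c\}$, so this
is equivalent to $\mu(f>c)>c$.

If $\mu(f\ge c)\ge c$, then $\alpha=c$ shows $\gamma\ge c$. The converse is
trivial for $c=0$. If $\gamma\ge c>0$, then the strict case gives
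$\mu(f>\alpha)>\alpha$ for all $\alpha\in[0,c)$, and $\alpha\uparrow c$ yields
$\mu(f\ge c)\ge c$.
\end{proof}

We use two standard facts~\cite{Schrijver86}. By Carath\'eodory's theorem, every
point in the convex hull of a set $U\subseteq\mathbb{R}^m$ is a convex
combination of $m+1$ points of~$U$, not necessarily distinct. Moreover, rational
linear programs can be solved in polynomial time. This also decides feasibility
of systems with strict inequalities, by maximizing a common slack bounded
by~$1$.

\begin{theorem}
The logic $\Lgen$ is polynomial-space bounded.
\end{theorem}

\begin{proof}
Let $\Pi$ be a premise. Its literals for atoms constrain only the component~$g$
of $(\mu,g)$. They can be met iff, for each atom, the intervals attached to it
have a common point. If this fails, $\Pi$ gets no co-rules; so assume that it
holds.

Each literal $\GEN v\tin I$ is the conjunction of a lower bound and a negated
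lower bound. By Lemma~\ref{lem:G}, each of these is an inequality between an
endpoint~$c$ of~$I$ and the $\mu$-probability of a \emph{test}
$\tau(v)(x)\triangleright c$. Let $m$ be the number of tests, two per literal,
and let $W\subseteq\mathbb{R}^m$ be the solution set of the $m$~inequalities.
The \emph{pattern} of $x\in X$ is the vector in $\{0,1\}^m$ that records which
tests~$x$ passes. Having pattern~$u$ amounts to one interval constraint
$\tau(v)(x)\in\Delta_u(v)$ for each variable~$v$, with endpoints among $0$, $1$
and those of~$\Pi$. For each tuple $(u_0,\dots,u_m)$ of vectors in $\{0,1\}^m$
whose convex hull meets~$W$, take a co-rule for~$\Pi$ with conclusions
$\Delta_{u_0},\dots,\Delta_{u_m}$. The endpoint condition holds by construction.

Given~$\tau$, the vectors of test probabilities of distributions
$\mu\in\Dist X$ form exactly the convex hull of the patterns occurring in~$X$.
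By Carath\'eodory's theorem, this hull meets~$W$ iff the hull of some $m+1$
occurring patterns does, which is~\eqref{eq:onestep}. Finally, index each
co-rule by the $m(m+1)$ bits of its tuple. Linear programming decides whether an
index is in use, and the conclusions can be read off the index.
\end{proof}

Theorem~\ref{thm:main} now gives:

\begin{corollary}[{\cite[Corollary~5.11]{GSW27}}]
Satisfiability of sequents in $\Lgen$ is in~\PSPACE.
\end{corollary}

\section{Conclusions}

For polynomial-space bounded logics, the \PSPACE{} bound comes down to one
recursion on rounded types, which is correct because it lists the types that
occur in $M,FM,F^2M,\dots$. The only property of the connectives used in the
correctness proof is that they act pointwise and commute with rounding. The
resulting procedure is an exhaustive search meant to establish the complexity
bound; the goal-directed tableau of~\cite{GSW27} remains the more natural basis
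for an implementation.

\begin{thebibliography}{10}

\bibitem{BW05}
F.~van Breugel and J.~Worrell.
A behavioural pseudometric for probabilistic transition systems.
\emph{Theoretical Computer Science}, 331(1):115--142, 2005.

\bibitem{GSW25}
S.~Gebhart, L.~Schr\"oder, and P.~Wild.
Non-expansive fuzzy $\mathcal{ALC}$.
In \emph{IJCAI 2025}, pages 4509--4517, 2025.
Numbering as in arXiv:2505.09416.

\bibitem{GSW27}
S.~Gebhart, L.~Schr\"oder, and P.~Wild.
Non-expansive quantitative coalgebraic logic.
In \emph{CSL 2027}. Numbering as in the full version, arXiv:2510.11080.

\bibitem{KP05}
A.~Kurz and D.~Pattinson.
Coalgebraic modal logic of finite rank.
\emph{Mathematical Structures in Computer Science}, 15(3):453--473, 2005.

\bibitem{Ladner77}
R.~E. Ladner.
The computational complexity of provability in systems of modal propositional
logic. \emph{SIAM Journal on Computing}, 6(3):467--480, 1977.

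\bibitem{Pattinson03}
D.~Pattinson.
Coalgebraic modal logic: soundness, completeness and decidability of local
consequence. \emph{Theoretical Computer Science}, 309:177--193, 2003.

\bibitem{Schrijver86}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{SP08}
L.~Schr\"oder and D.~Pattinson.
Shallow models for non-iterative modal logics.
In \emph{KI 2008}, volume 5243 of \emph{LNCS}, pages 324--331. Springer, 2008.
Full version: arXiv:0802.0116.

\bibitem{SP11}
L.~Schr\"oder and D.~Pattinson.
Description logics and fuzzy probability.
In \emph{IJCAI 2011}, pages 1075--1081, 2011.

\bibitem{Straccia04}
U.~Straccia.
Transforming fuzzy description logics into classical description logics.
In \emph{JELIA 2004}, volume 3229 of \emph{LNCS}, pages 385--399. Springer, 2004.

\end{thebibliography}
\end{document}
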